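\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]

\newcommand{\bI}{{\bf I}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bxi}{{\bm \xi}}
\newcommand{\bS}{{\bm \Sigma}}
\newcommand{\bmu}{{\bm \mu}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\WST}{\widetilde{\mathrm{WST}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\journal{Journal}

\begin{document}
\begin{frontmatter}

\title{A direct proof of the limit theorem for the corrected Wald's score
test on large dimensional covariance matrices}
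\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jiang and Zhang showed that Wald's score statistic for $H_0:\bS=\bS_0$ is
asymptotically normal, after a correction, when
$p/(n-1)\rightarrow q\in[0,1)$. Their argument rests on the CLT (Central
Limit Theorem) for linear spectral statistics, on the substitution principle
for an unknown mean, and on contour integration. We prove the theorem
without these tools, for real or complex data and under the same fourth
moment condition. When the variables are added one at a time, two explicit
combinations of the traces of the inverse sample covariance matrix and of
its square are martingales up to an elementary drift. The only result taken
from random matrix theory is the Mar\v{c}enko-Pastur law. The proof also
shows that the variance stated for the sphericity test must be changed.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Int}

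Given $n$ observations from a $p$-dimensional population with covariance
matrix $\bS$, a basic problem is to test
\begin{equation}
H_0:\bS=\bS_0\quad\mbox{v.s.}\quad H_1:\bS\neq\bS_0. \label{H1}
\end{equation}
The classical $\chi^2$ approximations break down when $p$ is comparable
with $n$, and the standard statistics have been recalibrated one after
another. \citet{LW} treated statistics of distance type, \citet{BJYZ} the
likelihood ratio, and \citet{J15} Rao's score. Wald's score, which involves
the inverse of the sample covariance matrix, was treated in Theorem~3.1 of
\citet{JZ}.

The proof of that theorem has three parts. The first is the CLT for LSS
(Linear Spectral Statistics) of \citet{BS04}, as extended to a general
fourth moment in \citet{J15}. It requires the weak convergence of a
Stieltjes transform process and bounds on the extreme eigenvalues. The
second is the substitution principle of \citet{ZBY}, a separate theorem
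which accounts for the sample mean. The third is the evaluation of single
and double contour integrals. Other approaches to the first part were given
by \citet{LP}, \citet{Sh} and \citet{NY}. The argument of \citet{Sh} is
short, but it concerns real data with known mean, test functions without
singularities, and statistics centered at their expectations. It therefore
leaves the sample mean, the pole at the origin and the asymptotic mean to be
handled separately.

We replace all three parts by one recursion. Adding a variable changes the
inverse sample covariance matrix by a term of rank one, so the traces of the
inverse and of its square change by ratios of quadratic forms in the new
variable. The averaged recursion is a discretization of a differential
equation with two conserved quantities. In the random recursion these two
quantities are martingales plus a drift, and the martingale CLT gives the
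theorem. Subtracting the sample mean only lowers the rank of a projection
by one. No extreme eigenvalue is estimated, and the asymptotic mean and
variance come from five integrals of rational functions over $[0,q]$.

The closest earlier method is the method of perpendiculars of
\citet{Girko}, developed by \citet{NV}, \citet{BPZ} and \citet{WHP}, in
which a log-determinant is built up row by row. \citet{DD} used the same
decomposition for finitely many diagonal entries of the inverse. We borrow
this way of exposing the data. The trace of a resolvent was followed through
rank-one updates by \citet{SV}, to bound eigenvalues, and comparing a random
process with its averaged differential equation is a familiar device
\citep{Wormald}. For projection matrices, results like our
Lemma~\ref{Ldiag} are due to \citet{AY}. What we add is the use of the pair
(\ref{UV}) below, together with a stopping argument that bounds all inverse
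moments.

Section~\ref{Pre} derives the recursion and states three lemmas.
Section~\ref{New} proves the theorem and deduces the identity and sphericity
cases. Section~\ref{Con} comments on the scope of the method. The lemmas are
proved, and the constants computed, in \ref{App}.

\section{Preliminary}\label{Pre}

Under $H_0$ the sample $\chi=(\bx_1,\cdots,\bx_n)$ is given by
$\bx_i=\bmu+\bS_0^{1/2}\bxi_i$, with $\bmu$ unknown and $\bS_0$ positive
definite. The entries of the $p\times n$ matrix
$\Xi=(\bxi_1,\cdots,\bxi_n)$ are i.i.d.\ copies of a variable $\xi$, which
is real ($\kappa=2$) or complex ($\kappa=1$) and whose law may depend on
$n$. For a constant $\beta$ and every $\eta>0$, we assume
\begin{equation}
\begin{gathered}
\E\xi=0,\quad \E|\xi|^2=1,\quad \E\xi^2=\kappa-1,\quad
\E|\xi|^4=\beta+\kappa+1,\\
\E|\xi|^4 1_{\{|\xi|\geq\eta\sqrt n\}}\rightarrow0,\qquad
q_n=p/(n-1)\rightarrow q\in[0,1).
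\end{gathered}\label{cond}
\end{equation}
These are the conditions of \citet{JZ}. (In their Lemma~2.1 the modulus
signs in the second and fourth moments are misplaced, which matters only for
complex data.)

\begin{definition}
Let $\widehat\bS=n^{-1}\sum_i(\bx_i-\bar\bx)(\bx_i-\bar\bx)^*$ and
$\widetilde\bS=\frac{n}{n-1}\widehat\bS\bS_0^{-1}$. The modified Wald's
score statistic for (\ref{H1}) is
\[
\WST(\chi,\bS_0)=\frac n2\tr[(\bI_p-\widetilde\bS^{-1})^2],
\]
with an arbitrary value when $\widetilde\bS$ is singular.
\end{definition}

We use the following notation, for $0\leq k\leq p$.
\begin{itemize}
\item $N=n-1$, $h=1/N$, $r_k=1-kh$ and $\delta=(1-q)/3$. We take $n$ so
large that $r_p\geq2\delta$. Constants $C$ and $C_j$, and those implicit in
$O(\cdot)$, do not depend on $n$ or $k$. Sums and maxima over $k$ run from
$0$ to $p-1$.
\item $\bz_1^*,\cdots,\bz_p^*$ are the rows of $\Xi$, and $\E_k$ is the
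conditional expectation given $\bz_1,\cdots,\bz_k$.
\item $P$ is the $n\times n$ orthogonal projection onto the complement of
$(1,\cdots,1)'$. Put $Y_k=\sqrt h\,P(\bz_1,\cdots,\bz_k)$, $S_k=Y_k^*Y_k$
and $B_k=Y_kY_k^*$. Then $\widetilde\bS$ is similar to $S_p$.
\item $A_k$ is the Moore-Penrose inverse of $B_k$, $H_k$ is the orthogonal
projection onto the range of $B_k$, and $Q_k=P-H_k$. Thus $Q_k$ is a
projection and $A_kQ_k=0$. At $k=0$ we have $A_0=H_0=0$, and the empty
matrix $S_0$ counts as invertible.
\item $a_k=1+h\tr A_k$ and $b_k=h\tr A_k^2$. For $k<p$ and $\bz=\bz_{k+1}$,
\[
u_k=h\bz^*Q_k\bz,\qquad v_k=1+h\bz^*A_k\bz,\qquad w_k=h\bz^*A_k^2\bz.
\]
\end{itemize}
When $S_k$ is invertible, $\tr A_k^j=\tr S_k^{-j}$ for $j\geq1$ and
$h\tr Q_k=r_k$, so that $\E_k(u_k,v_k,w_k)=(r_k,a_k,b_k)$. The whole proof
is based on the following form of the block inversion formula.

\begin{proposition}\label{Prec}
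Suppose that $S_k$ is invertible and $u_k>0$, and put
$R=\mathrm{diag}(S_k^{-1},0)$. Then $S_{k+1}$ has the inverse
$R+\psi\psi^*/u_k$, for a vector $\psi$ with $\psi^*\psi=v_k$ and
$\psi^*R^{j-1}\psi=h\bz_{k+1}^*A_k^j\bz_{k+1}$ for $j\geq2$. In particular,
\begin{equation}
a_{k+1}=a_k+h\frac{v_k}{u_k},\qquad
b_{k+1}=b_k+h\left(\frac{2w_k}{u_k}+\frac{v_k^2}{u_k^2}\right).\label{rec}
\end{equation}
\end{proposition}

\begin{proof}
Let $y=\sqrt h\,P\bz_{k+1}$. Since $H_k=Y_kS_k^{-1}Y_k^*$, the Schur
complement of $S_k$ in $S_{k+1}$ is $y^*y-y^*H_ky=u_k$. Block inversion
gives the stated inverse with $\psi^*=(-y^*Y_kS_k^{-1},\,1)$. The identities
for $\psi$ follow from $A_k^j=Y_kS_k^{-j-1}Y_k^*$. Taking the traces of
$S_{k+1}^{-1}$ and $S_{k+1}^{-2}$ gives (\ref{rec}).
\end{proof}

\subsection{Quadratic forms and inverse moments}

We quote four textbook results.
\begin{description}
\item[(a)] \emph{Mar\v{c}enko-Pastur law} \citep[Theorem~3.10]{BS10}. Let
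$\Xi_k$ consist of the first $k$ rows of $\Xi$, with
$k/n\rightarrow t\in(0,1)$. The ESD (Empirical Spectral Distribution) of
$\Xi_k\Xi_k^*/n$ converges weakly, in probability, to the law $F^t$ with
density $\sqrt{(t_+-x)(x-t_-)}/(2\pi tx)$ on $[t_-,t_+]$, where
$t_\pm=(1\pm\sqrt t)^2$. The first three moments of $F^t$ are $1$, $1+t$ and
$1+3t+t^2$. We write $F^t(g)=\int g\md F^t$.
\item[(b)] \emph{Martingale CLT} \citep[Section~3.2]{HH}. If real martingale
differences $D_{nk}$ satisfy $\E\max_kD_{nk}^2\rightarrow0$, and
$\sum_kD_{nk}^2$ tends in $L^1$ to a constant $\sigma^2\geq0$, then
$\sum_kD_{nk}\Rightarrow N(0,\sigma^2)$.
\item[(c)] \emph{Burkholder's inequality} \citep[Theorem~2.10]{HH}, combined
with Minkowski's. Real or complex martingale differences satisfy
$\|\sum_iD_i\|_{L^4}^2\leq C\sum_i\|D_i\|_{L^4}^2$.
\item[(d)] \emph{Efron-Stein inequality} \citep[Theorem~3.1]{BLM}. If $X$
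and $X_1,X_2,\cdots$ are square integrable functions of finitely many
independent vectors, and $X_l$ does not involve the $l$th vector, then
$\Var X\leq\sum_l\E(X-X_l)^2$.
\end{description}

Call a sequence $(M_k)_{k<p}$ of $n\times n$ Hermitian matrices (real if
$\kappa=2$) \emph{admissible} if $M_k$ is a function of
$\bz_1,\cdots,\bz_k$ and $\E\tr M_k^4\leq CN$. Admissible sequences form a
real vector space, and the variables
\[
Z_k(M)=h(\bz_{k+1}^*M_k\bz_{k+1}-\tr M_k)
\]
are martingale differences. Expanding the product and using (\ref{cond})
gives the usual identity
\begin{equation}
\E_kZ_k(M)Z_k(L)=h^2\Big[\kappa\tr M_kL_k
+\beta\sum_{i=1}^n(M_k)_{ii}(L_k)_{ii}\Big].\label{cov}
\end{equation}

\begin{lemma}\label{Lquad}
For admissible $M$ and $L$, we have $\E\max_kZ_k(M)^2\rightarrow0$ and
\[
\sum_k\big[Z_k(M)Z_k(L)-\E_kZ_k(M)Z_k(L)\big]\rightarrow0\quad\mbox{in }L^1.
\]
\end{lemma}

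We stop the recursion as soon as $u_k$ is too small or $v_k$ too large. Let
\[
\Omega_k=\{u_l\geq\delta\mbox{ and }v_l\leq2a_l\mbox{ for all }l<k\}.
\]
This event is determined by $\bz_1,\cdots,\bz_k$, and $S_k$ is invertible on
it by Proposition~\ref{Prec}. Define three matrices, equal to zero outside
$\Omega_k$, by
\begin{equation}
M_{1k}=\frac{Q_k}{r_k},\qquad M_{2k}=A_k-\frac{a_k}{r_k}Q_k,\qquad
M_{3k}=2(r_kA_k^2-b_kQ_k),\label{M}
\end{equation}
and write $Z_{\alpha k}=Z_k(M_\alpha)$. On $\Omega_k$ these definitions read
\begin{equation}
u_k=r_k(1+Z_{1k}),\qquad v_k=\frac{a_k}{r_k}u_k+Z_{2k},\qquad
w_k=\frac{b_k}{r_k}u_k+\frac{Z_{3k}}{2r_k}.\label{uvw}
\end{equation}

\begin{lemma}\label{Lstop}
We have $a_k\leq e^{2/\delta}$ on $\Omega_k$, and
$\E[1_{\Omega_k}\tr A_k^j]\leq C_jN$ for every integer $j\geq1$. The
sequences (\ref{M}) are admissible, and $\Pr(\Omega_p)\rightarrow1$.
\end{lemma}

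\begin{lemma}\label{Ldiag}
Fix $t\in(0,q)$ and $j\in\{0,\cdots,4\}$, let $k=\lfloor tN\rfloor$, and
read $A_k^0$ as $H_k$. Then
$1_{\Omega_k}(A_k^j)_{ii}\rightarrow m_j:=tF^t(x^{-j})$ in $L^\nu$ for every
finite $\nu$, uniformly in $i$. With $r=1-t$, the limits are $m_0=t$ and
\begin{equation}
m_1=\frac tr,\quad m_2=\frac t{r^3},\quad m_3=\frac{t(1+t)}{r^5},\quad
m_4=\frac{t(1+3t+t^2)}{r^7}.\label{mj}
\end{equation}
\end{lemma}

\section{The Corrected Testing Statistics}\label{New}

\begin{theorem}[Jiang and Zhang]\label{Thm}
Assume $H_0$ and (\ref{cond}), and let $f(x)=(1-1/x)^2$. Then
$\widetilde\bS$ is invertible with probability tending to one, and
\begin{equation}
\frac2n\WST(\chi,\bS_0)-pF^{q_n}(f)\Rightarrow
N\big(\mu(f),\upsilon(f)\big),\label{main}
\end{equation}
where $F^{q_n}(f)=1-2(1-q_n)^{-1}+(1-q_n)^{-3}$ and
\begin{align}
\mu(f)&=\frac{(\kappa-1)q(1+5q-2q^2)}{(1-q)^4}
+\frac{\beta q(1+3q-2q^2)}{(1-q)^3},\label{mean}\\
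\upsilon(f)&=\frac{2\kappa q^2(1+18q-12q^2+2q^3)}{(1-q)^8}
+\frac{4\beta q^3(2-q)^2}{(1-q)^6}.\label{var}
\end{align}
If $q>0$, then $\upsilon(f)>0$, and hence
\[
CWST(\chi,\bS_0)=\upsilon(f)^{-\frac12}
\left[\frac2n\WST(\chi,\bS_0)-pF^{q_n}(f)-\mu(f)\right]\Rightarrow N(0,1).
\]
\end{theorem}

At $q=0$ we have $\mu(f)=\upsilon(f)=0$, so $CWST$ is not defined. The
content of the theorem is then (\ref{main}), which means convergence to zero
in probability. The proof includes this case.

\begin{proof}
\emph{Step 1: two conserved quantities.} If $u_k,v_k,w_k$ are replaced by
their conditional means, (\ref{rec}) becomes the Euler scheme for
$\dot a=a/r$ and $\dot b=2b/r+a^2/r^2$, where $r=1-t$. These equations
conserve $ra$ and $r^2b-ra^2$. This suggests the definitions
\begin{equation}
U_k=N(r_ka_k-1),\qquad V_k=N(r_k^2b_k-r_ka_k^2+1),\label{UV}
\end{equation}
for which $U_0=V_0=0$. On $\Omega_p$, whose probability tends to one by
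Lemma~\ref{Lstop}, the matrix $\widetilde\bS$ is invertible and
$\frac2n\WST=p-2N(a_p-1)+Nb_p$. Solving (\ref{UV}) for $a_p$ and $b_p$ gives
\begin{equation}
N(a_p-1)=\frac{p+U_p}{r_p},\qquad
Nb_p=\frac{V_p}{r_p^2}+\frac{p+2U_p+hU_p^2}{r_p^3}.\label{traces}
\end{equation}
The value of $F^{q_n}(f)$ follows from (\ref{mj}), which holds for every
$t\in(0,1)$. Therefore
\begin{equation}
\frac2n\WST(\chi,\bS_0)-pF^{q_n}(f)
=\frac{V_p}{r_p^2}+\frac{2(1-r_p^2)U_p+hU_p^2}{r_p^3}.\label{exact}
\end{equation}
It remains to find the limit law of $(U_p,V_p)$.

\emph{Step 2: the increments.} Let
$\varepsilon_k=|Z_{1k}|+|Z_{2k}|+|Z_{3k}|$. By Lemmas~\ref{Lquad} and
\ref{Lstop}, $\max_k\varepsilon_k=o_P(1)$, so we may work on
$\Omega_p\cap\{\max_k\varepsilon_k\leq1/2\}$. Drop the index $k$ and write
$\Delta U=U_{k+1}-U_k$, $\Delta V=V_{k+1}-V_k$. From (\ref{rec}),
\begin{align*}
\Delta U&=(r-h)\frac vu-a,\\
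\Delta V&=2(r-h)^2\frac wu-(2r-h)b+(\Delta U)^2-h(r-h)\frac{v^2}{u^2}.
\end{align*}
By (\ref{uvw}),
\[
\frac vu=\frac ar+\frac{Z_2}{r(1+Z_1)},\qquad
\frac wu=\frac br+\frac{Z_3}{2r^2(1+Z_1)}.
\]
Since $a$ and $1/r$ are bounded and $(1+Z_1)^{-1}=1-Z_1+O(Z_1^2)$,
\begin{align*}
\Delta U&=Z_2-Z_1Z_2-ha/r+O(\varepsilon^3+h\varepsilon),\\
\Delta V&=Z_3-Z_1Z_3+Z_2^2-h(3b+a^2/r)
+O\big(\varepsilon^3+h\varepsilon+h^2(1+b)\big).
\end{align*}
By (\ref{cov}) and Lemma~\ref{Lstop}, both $\sum_k\varepsilon_k^2$ and
$h\sum_k1_{\Omega_k}b_k$ have bounded expectations. As
$\max_k\varepsilon_k=o_P(1)$, the remainders add up to $o_P(1)$. Hence
\begin{equation}
\begin{aligned}
U_p&=\sum_kZ_{2k}-\sum_kZ_{1k}Z_{2k}-h\sum_k\frac{a_k}{r_k}+o_P(1),\\
V_p&=\sum_kZ_{3k}+\sum_k(Z_{2k}^2-Z_{1k}Z_{3k})
-h\sum_k\Big(3b_k+\frac{a_k^2}{r_k}\Big)+o_P(1).
\end{aligned}\label{sum}
\end{equation}

\emph{Step 3: the limit.} Fix $t\in(0,q)$, and now let $r=1-t$ and
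$k=\lfloor tN\rfloor$. By Lemma~\ref{Ldiag},
$1_{\Omega_k}a_k\rightarrow1/r$ and $1_{\Omega_k}b_k\rightarrow t/r^3$ in
every $L^\nu$. In the same sense, the diagonal entries of $M_{\alpha k}$
tend uniformly to a constant $\tau_\alpha$, and
$h\tr M_{\alpha k}M_{\alpha'k}$ tends to a constant $\tau_{\alpha\alpha'}$.
They are read off from (\ref{M}) and (\ref{mj}) in \ref{App}:
\begin{equation}
\begin{gathered}
(\tau_1,\tau_2,\tau_3)=(1,-1,0),\qquad
\tau_{12}=-\frac1{r^2},\qquad\tau_{13}=-\frac{2t}{r^3},\\
\tau_{22}=\frac{1+t}{r^3},\qquad\tau_{23}=\frac{2t(2+t)}{r^4},\qquad
\tau_{33}=\frac{4t(1+4t+t^2)}{r^5}.
\end{gathered}\label{tau}
\end{equation}
The variables $\Phi_k=N\E_kZ_{\alpha k}Z_{\alpha'k}$ are bounded in $L^1$,
uniformly in $k$, and
$h\sum_k\Phi_k=\int_0^{q_n}\Phi_{\lfloor tN\rfloor}\md t$. So (\ref{cov}),
dominated convergence in $t$ and Lemma~\ref{Lquad} give
\begin{equation}
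\sum_kZ_{\alpha k}Z_{\alpha'k}\rightarrow
\int_0^q(\kappa\tau_{\alpha\alpha'}+\beta\tau_\alpha\tau_{\alpha'})\md t
\quad\mbox{in }L^1.\label{qv}
\end{equation}
In the same way, after inserting $1_{\Omega_k}$, the last sums in the two
lines of (\ref{sum}) tend in probability to $\int_0^qr^{-2}\md t$ and
$\int_0^q(1+3t)r^{-3}\md t$, the factor $h$ included.

Thus all terms of (\ref{sum}) tend to constants, except the martingales
$\sum_kZ_{2k}$ and $\sum_kZ_{3k}$. By Lemma~\ref{Lquad} and (\ref{qv}),
result (b) applies to every linear combination of these two. Therefore
$(U_p,V_p)$ converges weakly to a Gaussian vector $(U,V)$. With $\rho=1-q$,
\begin{equation}
\begin{aligned}
\E U&=\int_0^q\Big[\frac{\kappa-1}{r^2}+\beta\Big]\md t
=\frac{(\kappa-1)q}{\rho}+\beta q,\\
\E V&=\int_0^q\Big[\frac{(\kappa-1)(1+3t)}{r^3}+\beta\Big]\md t
=\frac{(\kappa-1)q(1+q)}{\rho^2}+\beta q,\\
\Var U&=\int_0^q(\kappa\tau_{22}+\beta)\md t
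=\frac{\kappa q}{\rho^2}+\beta q,\\
\Cov(U,V)&=\int_0^q\kappa\tau_{23}\md t=\frac{2\kappa q^2}{\rho^3},\\
\Var V&=\int_0^q\kappa\tau_{33}\md t=\frac{2\kappa q^2(1+2q)}{\rho^4}.
\end{aligned}\label{lim}
\end{equation}
By (\ref{exact}), the left side of (\ref{main}) converges weakly to
\begin{equation}
\frac V{\rho^2}+\frac{2q(2-q)}{\rho^3}U,\label{final}
\end{equation}
whose mean and variance are (\ref{mean}) and (\ref{var}). For $q>0$ the
variance is positive, because $\Var V>0$ and $\Cov(U,V)>0$.
\end{proof}

Taking $\bS_0=\bI_p$ gives the identity test.

\begin{corollary}
Under $H_0:\bS=\bI_p$ and (\ref{cond}), Theorem~\ref{Thm} applies to
$\WST(\chi,\bI_p)=\frac n2\tr[(\bI_p-\frac{n-1}n\widehat\bS^{-1})^2]$.
\end{corollary}

In the sphericity test the scale is estimated. Corollary~3.2 of \citet{JZ}
keeps the variance $\upsilon(f)$ in this case. The next result shows that,
for $q>0$, this is correct only when $\kappa+\beta=0$.

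\begin{corollary}
Assume $H_0:\bS=\gamma\bI_p$ and (\ref{cond}) with $q>0$, and let
\[
\WST(\chi,\gamma\bI_p)
=\frac n2\tr\Big[\Big(\bI_p-\frac{\tr\widehat\bS}{p}\,
\widehat\bS^{-1}\Big)^2\Big].
\]
Then (\ref{main}) holds for this statistic, with the same mean $\mu(f)$ and
with the variance $\upsilon(f)-4(\kappa+\beta)q^3(2-q)^2/(1-q)^6$.
\end{corollary}

\begin{proof}
The constant sequence $P$ is admissible, and
$W=\tr S_p-p=\sum_kZ_k(P)$ is $O_P(1)$. We have
$\frac2n\WST(\chi,\gamma\bI_p)=\tr[(\bI_p-(1+W/p)S_p^{-1})^2]$. By
(\ref{traces}), this exceeds $\tr[(\bI_p-S_p^{-1})^2]$ by
\[
2(\rho^{-3}-\rho^{-1})W+o_P(1)=\frac{2q(2-q)}{\rho^3}W+o_P(1).
\]
Comparing with (\ref{final}), the only effect is that the martingale
$\sum_kZ_k(M_2)$ is replaced by $\sum_kZ_k(M_2+P)$. Since
$PM_{\alpha k}=M_{\alpha k}$, the constants $\tau_2$, $\tau_{22}$ and
$\tau_{23}$ in its covariances become $0$, $\tau_{22}-1$ and $\tau_{23}$.
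So $\Var U$ decreases by $(\kappa+\beta)q$, and the rest of (\ref{lim}) is
unchanged.
\end{proof}

\section{Conclusion}\label{Con}

The null distribution of the corrected Wald's score test follows from the
block inversion formula, a second order expansion and the martingale CLT.
The number $n-1$ appears because it is the rank of $P$. When the mean is
known, the same proof applies with $P=\bI_n$ and $N=n$, which explains the
substitution principle for this statistic. The condition $q<1$ keeps the
Schur complements $u_k$ away from zero. The argument is short because the
averaged recursion for $\tr S_k^{-1}$ and $\tr S_k^{-2}$ is closed, and it
is not a proof of the CLT for general LSS. For the finite sample behavior of
the identity test, see the simulations in \citet{JZ}.

\appendix
\section{Proofs}\label{App}

\begin{itemize}

\item {\bf Proof of Lemma~\ref{Lquad}.}

By polarization we may take $L=M$. Choose $\eta_n\rightarrow0$ so slowly
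that $\E|\xi|^41_{\{|\xi|\geq\eta_n\sqrt n\}}\rightarrow0$. Fix $k$, write
$M=M_k$, and let $\zeta_1,\cdots,\zeta_n$ be the entries of $\bz_{k+1}$.
Split $|\zeta_i|^2-1=d_i'+d_i''$, where $d_i'$ is
$|\zeta_i|^21_{\{|\zeta_i|<\eta_n\sqrt n\}}$ minus its mean. Then
\[
\E(d_i')^2\leq C,\qquad\E(d_i')^4\leq C\eta_n^4n^2,\qquad
\E(d_i'')^2=o(1).
\]
Accordingly $Z_k:=Z_k(M)=Z_k'+Z_k''$, where
\[
Z_k'=h\sum_iM_{ii}d_i'+2h\,\mathrm{Re}\sum_i\bar\zeta_i\sum_{l<i}M_{il}\zeta_l,
\qquad Z_k''=h\sum_iM_{ii}d_i''.
\]
Condition on $\bz_1,\cdots,\bz_k$. Expand the fourth power of the first sum
in $Z_k'$, and apply (c) to the outer and then to the inner sum of the
second. This gives
\[
\E_k(Z_k')^4\leq Ch^4\Big[(\tr M^2)^2+\eta_n^4n^2\sum_iM_{ii}^4\Big]
\leq Ch^4(n+\eta_n^4n^2)\tr M^4.
\]
Also $\E_k(Z_k'')^2\leq o(1)h^2\tr M^2$, and $\tr M^2\leq n+\tr M^4$. By
admissibility and (\ref{cov}),
\[
\sum_k\E(Z_k')^4\rightarrow0,\qquad\sum_k\E(Z_k'')^2\rightarrow0,\qquad
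\sum_k\E Z_k^2=O(1).
\]
The first claim follows from
\[
\E\max_kZ_k^2\leq2\Big(\sum_k\E(Z_k')^4\Big)^{1/2}+2\sum_k\E(Z_k'')^2.
\]
For the second, $\sum_k[(Z_k')^2-\E_k(Z_k')^2]$ has mean zero and variance
at most $\sum_k\E(Z_k')^4$, while
$\sum_k\E|Z_k^2-(Z_k')^2|=\sum_k\E|Z_k''(2Z_k-Z_k'')|\rightarrow0$ by the
Cauchy-Schwarz inequality.

\item {\bf Proof of Lemma~\ref{Lstop}.}

On $\Omega_{k+1}$, (\ref{rec}) gives $a_{k+1}\leq(1+2h/\delta)a_k$. Hence
$a_k\leq e^{2/\delta}$ on $\Omega_k$, which settles $j=1$, and
$v_k/u_k\leq C$ on $\Omega_{k+1}$.

Let $j\geq2$. On $\Omega_{k+1}$, expand
$\tr A_{k+1}^j=\tr(R+\psi\psi^*/u_k)^j$ by Proposition~\ref{Prec}. Besides
$\tr R^j=\tr A_k^j$, there are $2^j-1$ terms of the form
\[
u_k^{-l}\prod_{i=1}^l\psi^*R^{e_i}\psi,\qquad
1\leq l\leq j,\quad e_i\geq0,\quad\sum_ie_i=j-l.
\]
Jensen's inequality gives
$\psi^*R^e\psi\leq v_k(\psi^*R^{j-1}\psi/v_k)^{e/(j-1)}$ for
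$0\leq e\leq j-1$. As $v_k\geq1$, each term is at most
$(v_k/u_k)^l(1+\psi^*R^{j-1}\psi)$. Therefore
\[
1_{\Omega_{k+1}}\tr A_{k+1}^j\leq
1_{\Omega_k}\big[\tr A_k^j+C_j(1+h\bz_{k+1}^*A_k^j\bz_{k+1})\big].
\]
Taking expectations, $c_k=N+\E[1_{\Omega_k}\tr A_k^j]$ satisfies $c_0=N$ and
$c_{k+1}\leq(1+C_jh)c_k$. So $c_k\leq e^{C_j}N$.

The cases $j=4$ and $j=8$, together with $Nb_k^4\leq\tr A_k^8$, show that
the sequences (\ref{M}) are admissible. By Lemma~\ref{Lquad}, with
probability tending to one, all $|Z_{1k}|$ and $|Z_{2k}|$ are at most $1/2$.
On this event, if $\Omega_k$ holds, then (\ref{uvw}) gives
$u_k\geq r_k/2\geq\delta$ and $v_k\leq(3a_k+1)/2\leq2a_k$, so $\Omega_{k+1}$
holds. Since $\Omega_0$ is the sure event, $\Omega_p$ holds by induction.

\item {\bf Proof of Lemma~\ref{Ldiag}.}

Drop the index $k$. A permutation of the observations preserves $\Omega$ and
the law of $\Xi$, and conjugates $A$, $B$ and $H$ by a permutation matrix.
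So we may take $i=1$, and Lemma~\ref{Lstop} gives
$\E[1_\Omega(A^l)_{11}]\leq C_l$ for every $l$. By Jensen's inequality,
$((A^j)_{11})^\nu\leq(A^{j\nu})_{11}$ for integers $\nu\geq1$. All moments
are thus bounded, and it suffices to prove convergence in $L^1$.

Fix $s>0$ and let $g(x)=x/\prod_{l=1}^{j+1}(x+ls)$. Then $g(0)=0$, and for
$x>0$,
\[
0\leq x^{-j}-g(x)=x^{-j}\Big[1-\prod_{l=1}^{j+1}(1+ls/x)^{-1}\Big]
\leq15s\,x^{-j-1}.
\]
Hence $0\leq A^j-g(B)\leq15sA^{j+1}$ as Hermitian matrices, and
\[
\E\big[1_\Omega|(A^j)_{11}-g(B)_{11}|\big]+|m_j-tF^t(g)|\leq Cs,
\]
with $C$ independent of $s$. Since $s$ is arbitrary and
$\Pr(\Omega)\rightarrow1$, it is enough to show that
$g(B)_{11}\rightarrow tF^t(g)$ in $L^2$.

For the mean, symmetry and $g(0)=0$ give
$\E g(B)_{11}=n^{-1}\E\tr g(S_k)$. The matrix $S_k$ differs from
$h\Xi_k\Xi_k^*$ by a matrix of rank at most one, so by interlacing their
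ESDs differ by at most $1/k$. As $g$ is bounded and continuous on
$[0,\infty)$, result (a) gives $\E g(B)_{11}\rightarrow tF^t(g)$.

For the variance, partial fractions express $g(B)$ as a fixed linear
combination of $\bI_n$ and of matrices $G=(B+\sigma\bI_n)^{-1}$ with
$\sigma>0$. Write $B=\sum_{l\leq k}y_ly_l^*$ with $y_l=\sqrt h\,P\bz_l$, and
let $G^{(l)}=(B-y_ly_l^*+\sigma\bI_n)^{-1}$. The Sherman-Morrison formula
gives
\[
|G_{11}-G^{(l)}_{11}|=\frac{|(G^{(l)}y_l)_1|^2}{1+y_l^*G^{(l)}y_l}
\leq|(G^{(l)}y_l)_1|^2.
\]
Given the other rows, $(G^{(l)}y_l)_1$ is a linear form in $\bz_l$ whose
coefficient vector has length at most $\sqrt h/\sigma$. By (c), its fourth
absolute moment is at most $Ch^2/\sigma^4$. Then (d) gives
$\Var G_{11}\leq Ch/\sigma^4\rightarrow0$.

\item {\bf Calculation of $m_j$ in (\ref{mj}).}

For any $t\in(0,1)$ we have $t_+t_-=r^2$. The substitution $x\mapsto r^2/x$
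in the density of $F^t$ gives $F^t(x^{-j})=r^{1-2j}F^t(x^{j-1})$. Now use
the moments listed in (a).

\item {\bf Calculation of the constants in (\ref{tau}).}

By Lemma~\ref{Ldiag}, the diagonal entries of $1_{\Omega_k}Q_k$ tend to
$1-t=r$. Write $a=1/r$ and $b=m_2$ for the limits of $a_k$ and $b_k$. Then
$\tau_1=1$, $\tau_2=m_1-a=-1$ and $\tau_3=2(rm_2-br)=0$. Since $Q_k^2=Q_k$
and $A_kQ_k=0$,
\begin{gather*}
\tau_{11}=1/r,\qquad\tau_{12}=-a/r,\qquad\tau_{13}=-2b,\qquad
\tau_{22}=m_2+a^2/r,\\
\tau_{23}=2(rm_3+ab),\qquad\tau_{33}=4(r^2m_4+rb^2).
\end{gather*}
Inserting (\ref{mj}) gives (\ref{tau}).

\item {\bf Calculation of $\mu(f)$ and $\upsilon(f)$.}

The integrals in (\ref{lim}) are evaluated by noting that
\[
\frac tr,\qquad\frac{t(1+t)}{r^2},\qquad\frac t{r^2},\qquad
\frac{2t^2}{r^3},\qquad\frac{2t^2(1+2t)}{r^4}
\]
have the derivatives $r^{-2}$, $(1+3t)r^{-3}$, $\tau_{22}$, $\tau_{23}$ and
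$\tau_{33}$, respectively. By (\ref{lim}), the mean of (\ref{final}) is
\[
(\kappa-1)\frac{q(1+q)+2q^2(2-q)}{\rho^4}
+\beta\,\frac{q(1-q)+2q^2(2-q)}{\rho^3},
\]
which is (\ref{mean}). Its variance is
\[
\kappa\,\frac{2q^2(1+2q)+8q^3(2-q)+4q^3(2-q)^2}{\rho^8}
+\beta\,\frac{4q^3(2-q)^2}{\rho^6},
\]
which is (\ref{var}).

\end{itemize}

\begin{thebibliography}{99}

\bibitem[Anatolyev and Yaskov(2017)]{AY}
Anatolyev, S., Yaskov, P., 2017. Asymptotics of diagonal elements of
projection matrices under many instruments/regressors. Econometric Theory
33, 717--738.

\bibitem[Bai et al.(2009)]{BJYZ}
Bai, Z.D., Jiang, D., Yao, J.F., Zheng, S., 2009. Corrections to LRT on
large-dimensional covariance matrix by RMT. Ann. Statist. 37, 3822--3840.

\bibitem[Bai and Silverstein(2004)]{BS04}
Bai, Z.D., Silverstein, J.W., 2004. CLT for linear spectral statistics of
large-dimensional sample covariance matrices. Ann. Probab. 32, 553--605.

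\bibitem[Bai and Silverstein(2010)]{BS10}
Bai, Z.D., Silverstein, J.W., 2010. Spectral Analysis of Large Dimensional
Random Matrices, 2nd ed. Springer, New York.

\bibitem[Bao et al.(2015)]{BPZ}
Bao, Z., Pan, G., Zhou, W., 2015. The logarithmic law of random
determinant. Bernoulli 21, 1600--1628.

\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities.
Oxford University Press, Oxford.

\bibitem[D\"ornemann and Dette(2022)]{DD}
D\"ornemann, N., Dette, H., 2022. Fluctuations of the diagonal entries of a
large sample precision matrix. arXiv:2211.00474.

\bibitem[Girko(1998)]{Girko}
Girko, V.L., 1998. A refinement of the central limit theorem for random
determinants. Theory Probab. Appl. 42, 121--129.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application.
Academic Press, New York.

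\bibitem[Jiang(2015)]{J15}
Jiang, D., 2015. Tests for large dimensional covariance structure based on
Rao's score test. arXiv:1510.03098.

\bibitem[Jiang and Zhang(2016)]{JZ}
Jiang, D., Zhang, Q., 2016. Modifications of Wald's score tests on large
dimensional covariance matrices structure. arXiv preprint, February 2016.

\bibitem[Ledoit and Wolf(2002)]{LW}
Ledoit, O., Wolf, M., 2002. Some hypothesis tests for the covariance matrix
when the dimension is large compared to the sample size. Ann. Statist. 30,
1081--1102.

\bibitem[Lytova and Pastur(2009)]{LP}
Lytova, A., Pastur, L., 2009. Central limit theorem for linear eigenvalue
statistics of random matrices with independent entries. Ann. Probab. 37,
1778--1840.

\bibitem[Najim and Yao(2016)]{NY}
Najim, J., Yao, J., 2016. Gaussian fluctuations for linear spectral
statistics of large random covariance matrices. Ann. Appl. Probab. 26,
1837--1887.

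\bibitem[Nguyen and Vu(2014)]{NV}
Nguyen, H.H., Vu, V., 2014. Random matrices: law of the determinant. Ann.
Probab. 42, 146--167.

\bibitem[Shcherbina(2011)]{Sh}
Shcherbina, M., 2011. Central limit theorem for linear eigenvalue statistics
of the Wigner and sample covariance random matrices. arXiv:1101.3249.

\bibitem[Srivastava and Vershynin(2013)]{SV}
Srivastava, N., Vershynin, R., 2013. Covariance estimation for distributions
with $2+\varepsilon$ moments. Ann. Probab. 41, 3081--3111.

\bibitem[Wang et al.(2018)]{WHP}
Wang, X., Han, X., Pan, G., 2018. The logarithmic law of sample covariance
matrices near singularity. Bernoulli 24, 80--114.

\bibitem[Wormald(1995)]{Wormald}
Wormald, N.C., 1995. Differential equations for random processes and random
graphs. Ann. Appl. Probab. 5, 1217--1235.

\bibitem[Zheng et al.(2015)]{ZBY}
Zheng, S., Bai, Z.D., Yao, J., 2015. Substitution principle for CLT of
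linear spectral statistics of high-dimensional sample covariance matrices
with applications to hypothesis testing. Ann. Statist. 43, 546--591.

\end{thebibliography}

\end{document}
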